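# The Price of a Hidden Signal: Minimax Variable Selection in Additive Models with a Few Rough Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-covariate-at-a-time multiple testing (OCMT) procedure of Su, Yang, Zhang and Zhou finds hidden signals in an additive model when the components have smoothness $d>1$ and norm polynomially larger than $n^{-d/(2d+1)}$. We ask how far any procedure can lower these two requirements. We allow at most $k$ signals, with $k$ fixed, among polynomially many covariates whose unknown distribution has sparse additive eigenvalues in $[1-\rho,1+\rho]$. For $d\ge1/4$, the smallest signal strength that permits exact selection is $n^{-2d/(4d+1)}$ up to logarithms. For $d<1/4$, it depends on $k$. When $\rho\le1/4$, it is $n^{-2d/(4d+1)}$ for $k=1$ and $n^{-4d/(4d+3)}$ for $k=2$, up to logarithms. When $k\ge3$ and $\rho\le0.99$, it is
$$n^{-d}\exp\Big\{-(1+o(1))\sqrt{d(1-4d)\operatorname{arccosh}(1/\rho)\log n}\Big\}.$$
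The last two lower bounds come from examples with normal errors in which a hidden signal cannot be told apart from an independent noise variable.

**Keywords:** Additive model, hidden signal, minimax lower bound, rough design, variable selection.

**JEL classification:** C12, C14, C52.

## 1 Introduction

A covariate can belong to a regression model and yet have almost no net effect on the response, because the other covariates cancel its contribution. Chudik, Kapetanios and Pesaran (2018) call such a covariate a hidden signal and introduce OCMT to find it in linear models. Su, Yang, Zhang and Zhou (2022, SYZZ hereafter) extend OCMT to additive models, as an alternative to the adaptive group Lasso of Huang, Horowitz and Wei (2010). SYZZ assume Hölder smoothness $d>1$. They require each signal to exceed $(m_n/n)^{1/2}$ by a logarithmic factor, where the sieve dimension $m_n$ is polynomially larger than $n^{1/(2d+1)}$. In their theory a hidden signal costs extra stages but no extra signal strength.

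This paper shows where that conclusion stops being attainable. We work with at most $k$ signals, $k$ fixed, and a sparse eigenvalue condition with constants $1\pm\rho$. Down to $d=1/4$, all signals can be selected at the univariate testing rate $n^{-2d/(4d+1)}$, up to logarithms. Below $1/4$ this remains true for independent covariates. Under dependence, however weak the fixed $\rho>0$, a hidden signal then costs a power of $n$. The cost is larger when two other signals hide it than when one does. For example, with $d=1/8$ and $\rho\le1/4$, the thresholds for $k=1$, $k=2$ and $k\ge3$ are
$$n^{-1/6+o(1)},\qquad n^{-1/7+o(1)},\qquad n^{-1/8+o(1)}.$$
For $k\ge3$ and $\rho\le0.99$ we also find the exact constant in the subpolynomial factor.

The closest selection result is that of Wahl (2014). With a fixed number of signals, his Corollary 3 gives the testing rate up to logarithms for dependent covariates, normal errors and Sobolev smoothness above $1/2$. Our result for $d\ge1/4$ is a modest extension of his. Butucea and Stepanova (2017) study the white noise model, where signals cannot hide. Ferrere, Gamboa and Loubes (2026) study estimation under unknown dependent designs. To our knowledge, the thresholds for $d<1/4$ and $k\ge2$ are new.

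Our methods owe more to the literature on functional estimation. The role of smoothness $1/4$, the use of more bins than observations, and joint perturbations of design and regression function are familiar from Robins et al. (2008, 2009). Kong and Valiant (2018) estimate polynomials in an unknown covariance matrix in order to approximate its inverse. Aronow and Lopatto (2026) determine the rate of variance estimation under a rough design up to a factor $\exp(C\sqrt{\log n})$. Like them, we use local weights whose squares sum to one and a proximity graph on the observations. Two further ideas come from numerical analysis: tridiagonal worst cases for first-order methods (Nesterov, 2004), and iteration on successively finer grids (Bornemann and Deuflhard, 1996). The exact constant results from giving each link of the tridiagonal chain its own resolution.

Section 2 states the assumptions and the main theorem. Section 3 constructs the hidden signal, Section 4 gives matching procedures, and Section 5 concludes. Appendix A contains the technical lemmas, and Appendix B proves the main results.

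*Notation.* For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Hilbert–Schmidt norms. The Euclidean norm is $|\cdot|$, and TV is total variation distance. Positive constants $c,C$ do not depend on $n$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$, and $a_n\approx b_n$ if $(\log n)^{-C}\le a_n/b_n\le(\log n)^C$. All statements are for large $n$.

## 2 The Model and the Selection Threshold

### 2.1 The Model

We observe $n$ independent copies of $(Y,X)$, with $X\in[0,1]^p$ and
$$Y=f(X)+\varepsilon,\qquad f(x)=f_0+\sum_{j\in S}f_j(x_j),\qquad \int_0^1f_j=0 .$$
Here $S=\{j\ge1:f_j\ne0\}$ is the set of signals. The net effect of $X_l$ is $\{\operatorname{Var}E(Y|X_l)\}^{1/2}$. SYZZ call a signal hidden if its net effect is $O((m_n\log m_n/n)^{1/2})$.

For $A\subset\{1,\dots,p\}$, let $\mathcal H_A$ be the space of square integrable functions $g(x)=g_0+\sum_{j\in A}g_j(x_j)$ with $\int g_j=0$. Then $\|g\|^2=g_0^2+\sum_j\|g_j\|^2$.

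### 2.2 Basic Assumptions

Fix $d>0$, an integer $k\ge1$, $\rho\in(0,1)$, $s\in(0,1]$, $B\ge1$ and $L\ge8$.

**Assumption 1.** $|S|\le k<p\le n^B$ and $|f_0|\le L$. Each $f_j$ and its derivatives up to order $\lceil d\rceil-1$ are bounded by $L$. The last of these is Hölder with exponent $d-\lceil d\rceil+1$ and constant $L$.

**Assumption 2.** $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)\le L$, and $\Pr(|\varepsilon|>t)\le L\exp(-t^s)$ for $t>0$.

**Assumption 3.** For $|A|\le2k$ and $g\in\mathcal H_A$,
$$(1-\rho)\|g\|^2\le E\,g(X)^2\le(1+\rho)\|g\|^2 .$$

Assumptions 1 and 2 follow SYZZ and allow heteroskedasticity of unknown form. Unlike SYZZ, we allow every $d>0$ and impose no smoothness on the marginal regressions $E(Y|X_l)$. Assumption 3 implies that each marginal density lies in $[1-\rho,1+\rho]$. It replaces their Assumptions 10 and 11, on the Gram matrix and on the noise variables, and is not nested with them. The joint density need not be smooth or bounded.

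### 2.3 The Selection Threshold

Let $\mathcal P_n(\theta)$ be the set of laws that satisfy Assumptions 1–3 and have $\|f_j\|\ge\theta$ for all $j\in S$. Define
$$\mathcal R_n(\theta)=\inf_{\hat S}\sup_{P\in\mathcal P_n(\theta)}P(\hat S\ne S),\qquad \theta_n^*=\inf\{\theta:\mathcal R_n(\theta)\le1/4\}.$$
For $d<1/4$, put
$$\alpha=\operatorname{arccosh}(1/\rho),\qquad \Lambda_n=\sqrt{d(1-4d)\,\alpha\log n}.$$

**Theorem 2.1.** *Under Assumptions 1–3, the following hold.*

*(i) If $d\ge1/4$, then $\theta_n^*\approx n^{-2d/(4d+1)}$. The same is true if $d<1/4$, $k=1$ and $\rho\le1/4$.*

*(ii) If $d<1/4$, $k=2$ and $\rho\le1/4$, then $\theta_n^*\approx n^{-4d/(4d+3)}$.*

*(iii) If $d<1/4$, $k\ge3$ and $\rho\le0.99$, then $\theta_n^*=n^{-d}\exp\{-(1+o(1))\Lambda_n\}$.*

The restriction $\rho\le1/4$ is used only for upper bounds, and $\rho\le0.99$ only for the lower bound. Since $\theta_n^*$ is nondecreasing in $\rho$, we get $-\log(n^d\theta_n^*)\asymp\sqrt{\log n}$ for every $\rho\in(0,1)$ when $d<1/4$ and $k\ge3$.

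## 3 A Hidden Signal That No Procedure Can Find

### 3.1 The Lower Bound

**Theorem 3.1.** *Let $d<1/4$, $k\ge2$, $\rho\le0.99$ and $\epsilon>0$. Put*
$$\theta_n=\begin{cases}n^{-4d/(4d+3)}(\log n)^{-5},&k=2,\\ n^{-d}\exp\{-(1+\epsilon)\Lambda_n\},&k\ge3.\end{cases}$$
*For each $l\in\{k,\dots,p\}$ there is a prior on $\mathcal P_n(\theta_n)$ with the following properties.*

*(i) Almost surely, $S=\{1,\dots,k-1,l\}$ and the net effect of $X_l$ is at most $n^{-1/2}$. The error is normal and independent of $X$, with a nonrandom variance that is the same for all $l$. The covariates outside $S$ are i.i.d. uniform and independent of $(Y,X_S)$. The inequalities of Assumption 3 hold for every $A$.*

*(ii) Let $\bar P_l$ be the law of the sample averaged over the prior. There is a law $P_*$ such that $\max_l\mathrm{TV}(\bar P_l,P_*)\to0$.*

These examples have no pseudo-signals, and knowing the error distribution does not help. They also rule out screening. Draw $l$ uniformly. By (ii), the probability that a procedure selects the hidden signal equals its expected false positive rate up to $o(1)$, because both are within $o(1)$ of $(p-k+1)^{-1}\sum_{l\ge k}P_*(l\in\hat S)$.

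### 3.2 The Construction

Fix $r\in(0,\rho)$ and put $a=\operatorname{arccosh}(1/r)$. Choose
$$\begin{aligned}T&=1,& M_1&=n^{4/(4d+3)}&&\text{if }k=2,\\ T&=1+\Big\lceil\sqrt{d(1-4d)a^{-1}\log n}\,\Big\rceil,& M_1&=n\log n&&\text{if }k\ge3,\end{aligned}$$
and set $M_t=M_1e^{a(t-1)/d}$.

Let $(Z_0,\dots,Z_{T+1})$ be a centered normal vector, called the *chain*, with unit variances and a tridiagonal covariance matrix. Its links $c_t=\operatorname{Cov}(Z_t,Z_{t+1})$ are
$$c_0=M_1^{-d}(\log n)^{-2},\qquad c_1=\dots=c_{T-1}=r/2,\qquad c_T=(\log n)^{-2}.$$
Let $\Sigma$ be the covariance matrix of $Z=(Z_1,\dots,Z_{T+1})$, so that $\|\Sigma-I\|\le r$. Let $W$ be the density of $N(0,\Sigma)$ with respect to the standard normal law $\gamma$. Write the law of $Z_0$ given $Z$ as $N(\beta'Z,\sigma^2)$. Then $\sigma^2\uparrow1$ as $c_0\downarrow0$, so $1/2\le\sigma^2\le1$.

Each index $t\ge1$ belongs to a covariate $o(t)$. Odd $t\le T$ belong to covariate 1, even $t\le T$ to covariate 2, and $T+1$ to covariate 3. Consecutive indices never belong to the same covariate.

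Let $\psi(u)=\cos(\pi u/2)\mathbf 1(|u|<1)$. With independent standard normal variables $\xi_{tb}$, define the random fields
$$G_t(x)=\sum_{b\in\mathbb Z}\xi_{tb}\,\psi(M_tx-b),\qquad x\in[0,1].$$
Each $G_t(x)$ is standard normal. Restrictions of $G_t$ to sets at mutual distance at least $2/M_t$ are independent.

For $x\in[0,1]^3$, put $z(x)=(G_t(x_{o(t)}))_{1\le t\le T+1}$. Given the fields, let
$$X\ \text{have density}\ W(z(x))/D,\qquad Y|X\sim N(\beta'z(X),\sigma^2),\tag{3.1}$$
where $D=\int W(z(x))\,dx$. The regression function is exactly additive, and $X_3$ is the hidden signal. When $T=1$, $X_2$ is an idle uniform variable that will be discarded.

Informally, $Y$ is correlated only with the first field. Information about the last field must travel along the whole chain, and link $t$ requires two observations within distance $2/M_t$. The coefficients $\beta_t$ decay geometrically, which is what allows the resolutions to grow geometrically within a Hölder ball.

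## 4 Procedures That Attain the Bounds

### 4.1 The Test Statistic

Split the sample into blocks of size $N=\lfloor n/\log^4n\rfloor$. Let $\hat g$ be an estimator of a function that uses at most $\log n$ blocks. Compute $\lceil\log^2n\rceil$ independent pairs $(\hat g,\hat g')$ of independent copies, and set
$$\mathcal X(\hat g)=\text{the median over the pairs of }\ \max\{\langle\hat g,\hat g'\rangle,0\}^{1/2}.$$
This statistic can estimate a norm accurately even when $\hat g$ is inconsistent. For a target strength $\theta$, we use the critical value $\varsigma=(1-\rho)\theta/3$.

### 4.2 The One-Stage and Two-Stage Procedures

Divide $[0,1]$ into $m$ equal bins, and let $K_m(x,x')=m\,\mathbf 1(x,x'\text{ share a bin})$. With $i$ and $i'$ running over two different blocks, define
$$\begin{aligned}\hat g_l&=N^{-2}\sum_{i,i'}\{K_m(\cdot,X_{li})-1\}(Y_i-Y_{i'}),& m&=\lceil N^{2/(4d+1)}\rceil,\\ \hat g_{l|j}&=N^{-2}\sum_{i,i'}\{K_m(\cdot,X_{li})-1\}K_m(X_{ji},X_{ji'})(Y_i-Y_{i'}),& m&=\lceil N^{4/(4d+3)}\rceil.\end{aligned}$$
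The second estimator removes a pre-selected covariate by differencing, in the spirit of Yatchew (1997).

Stage 1 selects the maximizer $\hat\jmath$ of $\mathcal X(\hat g_l)$ if the maximum exceeds $\varsigma$, and stops otherwise. Stage 2 adds the maximizer of $\mathcal X(\hat g_{l|\hat\jmath})$ over $l\ne\hat\jmath$ if that maximum exceeds $\varsigma$. We say that a procedure *succeeds at* $\theta$ if $P(\hat S\ne S)\to0$ uniformly over $\mathcal P_n(\theta)$.

**Proposition 4.1.** *Let $d<1/4$, $e_1=N^{-2d/(4d+1)}$ and $e_2=N^{-4d/(4d+3)}$.*

*(i) If $k\in\{1,2\}$ and $\rho\le1/4$, the $k$-stage procedure succeeds at $\theta=e_k\log n$.*

*(ii) For any fixed $k$ and $\rho$, on the subclass with independent covariates, the rule $\hat S=\{l:\mathcal X(\hat g_l)>\varsigma\}$ succeeds at $\theta=e_1\log n$.*

### 4.3 The Multiple-Resolution Procedure

Fix $A$ with $|A|\le2k$. Let $\mathcal V_m\subset\mathcal H_A$ consist of the functions whose components are polynomials of degree less than $d$ on each of $m$ equal bins. Let $\Pi_m$ be the orthogonal projection on $\mathcal V_m$. Define $\phi_m(x)\in\mathcal V_m$ by $\langle g,\phi_m(x)\rangle=(\Pi_mg)(x)$.

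Let $\tilde f_m$ be the least squares fit in $\mathcal V_m$ from one block. We set it to zero if the empirical Gram matrix, in an orthonormal basis, has an eigenvalue below $(1-\rho)/2$. For $d\ge1/4$, put $\hat f^A=\tilde f_m$ with $m=\lfloor N^{2/(4d+1)}/\log^2n\rfloor$.

For $d<1/4$, fix $\eta\in(0,(1-4d)/6)$ and an integer $q$ so large that
$$w=\lfloor(q\alpha-\log4)/(d\log2)\rfloor\ge1 .$$
Let $m_0$ be the least power of two that is at least $N$, and put $m_t=2^{wt}m_0$. Let $R$ be the largest integer with
$$qwR^2\log2\le(1-4d-6\eta)\log n.\tag{4.1}$$
Construct $\hat f^A$ as follows.

1. Start from $\tilde f_m$, where $m$ is the largest power of two not exceeding $N/\log^2n$. Clip its intercept and each of its components at $\pm n^\eta$.
2. In round $t=1,\dots,R$, make $q$ updates, each with an unused block. Update $h$ is
$$\hat f\leftarrow\hat f+\frac{\tau_h}N\sum_i\phi_{m_t}(X_i)\{Y_i-\hat f(X_i)\},\qquad \frac1{\tau_h}=1+\rho\cos\frac{(2h-1)\pi}{2q}.$$

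The rounds reduce the bias geometrically while the variance is allowed to grow to a power of $n$. Condition (4.1) stops them while $\mathcal X$ can still tolerate that variance.

For either range of $d$, call a set $A_0$ with $|A_0|\le k$ *acceptable* if $\mathcal X(\hat f^{A_0\cup A_1}_l)\le\varsigma$ for all $|A_1|\le k$ and all $l\in A_1\setminus A_0$. Select a smallest acceptable set, or $\emptyset$ if there is none.

**Proposition 4.2.** *Fix $k\ge1$ and $\rho\in(0,1)$.*

*(i) If $d\ge1/4$, this procedure succeeds at some $\theta\approx n^{-2d/(4d+1)}$.*

*(ii) If $d<1/4$ and $\epsilon>0$, then for suitable $q$ and $\eta$ it succeeds at $\theta=n^{-d}\exp\{-(1-\epsilon)\Lambda_n\}$.*

## 5 Conclusion

With a bounded number of signals and Assumption 3, the smoothness requirement of SYZZ can be lowered from $d>1$ to $d\ge1/4$, and their signal strength to the testing rate, up to logarithms. Below $1/4$, no procedure finds hidden signals at that rate.

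Our procedures use $d$, $k$ and $\rho$, and are meant to establish rates rather than for practical use. We have not determined the thresholds for $d<1/4$, $k\le2$ and $\rho>1/4$, or the constant in Theorem 2.1(iii) for $\rho>0.99$. The joint density in our two-signal example tends to one uniformly. For $k\ge3$ we bound only the marginal densities uniformly, and a uniform bound on the joint density might change the threshold.

## Appendix A. Technical Lemmas

### A.1 Lemmas for the Upper Bounds

Say that $\hat g$ has *accuracy $(\delta,\omega)$ for $g$ at resolution $m$* if $\hat g=g+b+\nu$, where $\nu$ lies in a fixed space of dimension at most $Cm$ and
$$E\|b\|^2\le\delta^2,\qquad E\langle\nu,u\rangle^2\le\omega\|u\|^2\quad\text{for all }u.$$
The terms $b$ and $\nu$ may be dependent. Accuracy of an additive function passes to each of its components.

**Lemma A.1.** *If $\hat g$ has accuracy $(\delta,\omega)$ for $g$ at resolution $m$, then with probability at least $1-\exp(-\log^2n/8)$,*
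$$|\mathcal X(\hat g)-\|g\||\le C(\delta+m^{1/4}\omega^{1/2}).$$

**Proof.** For independent copies, $E|\langle b,b'\rangle|\le\delta^2$ and $E|\langle b,\nu'\rangle|\le\delta\omega^{1/2}$. Also $E\langle\nu,\nu'\rangle^2\le\omega E\|\nu'\|^2\le Cm\omega^2$. With $e=C(\delta+m^{1/4}\omega^{1/2})$, it follows that
$$E\big|\langle\hat g,\hat g'\rangle-\|g\|^2\big|\le2e\|g\|+e^2 .$$
By Markov's inequality, the difference is at most $8e\|g\|+4e^2$ with probability at least $3/4$. On that event the square root of the positive part is within $12e$ of $\|g\|$, as one sees by treating $\|g\|\ge e$ and $\|g\|<e$ separately. Hoeffding's inequality gives the bound for the median. ∎

We use only polynomially many statistics, so these bounds hold simultaneously with probability tending to one.

Define the operator $\Phi$ on $\mathcal H_A$ by $\langle g,\Phi h\rangle=E\,g(X)h(X)$. Assumption 3 says that $\|\Phi-I\|\le\rho$.

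**Lemma A.2.** *Let $S\subset A$, $|A|\le2k$ and $m\le N/\log^2n$. Then $\tilde f_m$ has accuracy $(Cm^{-d},C/N)$ for $f$ at resolution $m$. For $d<1/4$, so does its clipped version.*

**Proof.** We have $\sup|f-\Pi_mf|\le Cm^{-d}$ and $\|\phi_m(x)\|^2\le Cm$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of norm at most $b_0$ whose mean has least eigenvalue $\mu$. The bound says that the least eigenvalue of the sum is below $\mu/2$ with probability at most the dimension times $e^{-\mu/(8b_0)}$. Thus $\tilde f_m$ is set to zero with probability at most $Cm\exp(-c\log^2n)$. On that event put $\nu=0$.

Otherwise let $\nu$ be the least squares fit to the errors. Conditioning on the covariates gives $E\langle\nu,u\rangle^2\le C\|u\|^2/N$. The fit to $f-\Pi_mf$ has empirical norm at most $Cm^{-d}$, and hence Lebesgue norm at most $Cm^{-d}$. This proves the first claim.

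For the second claim keep the same $\nu$. For each component, including the intercept,
$$|\operatorname{clip}(f_j+b_j+\nu_j)-f_j-\nu_j|\le|b_j|+|\nu_j|\mathbf 1(|\nu_j|>n^\eta/2).$$
Here $\nu_j(x)=\sum_ia_i\varepsilon_i$, where the weights depend only on the covariates and $\sum a_i^2\le Cm/N\le1$. The Marcinkiewicz–Zygmund inequality, applied conditionally, gives for every fixed $h\ge2$
$$E|\nu_j(x)|^h\le C_hE\Big(\sum a_i^2\varepsilon_i^2\Big)^{h/2}\le C_hE\max_i|\varepsilon_i|^h\le C_hn .$$
With $h$ large, $E\,\nu_j(x)^2\mathbf 1(|\nu_j(x)|>n^\eta/2)\le1/n\le m^{-2d}$. ∎

**Lemma A.3.** *Let $d<1/4$, $S\subset A$ and $|A|\le2k$. Then $\hat f^A$ has accuracy*
$$\big(Cm_R^{-d}\log n,\ n^{-1/2-2d-\eta+o(1)}\big)$$
*for $f$ at resolution $m_R=n^{1+o(1)}$.*

**Proof.** Consider one update at resolution $m\ge N$. The spaces are nested, so the current $\hat f$ lies in $\mathcal V_m$. Suppose $\sup_xE\hat f(x)^2\le v$, where $v\ge1$. The updated estimator is
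$$\hat f^+=\hat f-\tau_h\Pi_m\Phi(\hat f-f)+\zeta,$$
where $\zeta\in\mathcal V_m$ is centered given $\hat f$. Since the block is independent of $\hat f$,
$$E\langle\zeta,u\rangle^2\le\frac CN E\big[(\Pi_mu)(X)^2\{Y-\hat f(X)\}^2\big]\le\frac{Cv}N\|u\|^2.\tag{A.1}$$
Taking $u=\phi_m(x)$ gives $E\zeta(x)^2\le Cvm/N$.

The value of $\Pi_m\Phi(\hat f-f)$ at $x$ is the integral of $\hat f-f$ against the kernel $1+\sum_{j\in A}\{K_m(x_j,X_j)-1\}$ under the law of $X$. This kernel has bounded $L^1$ norm, so the integral has second moment at most $Cv$. Each update therefore multiplies $v$ by at most $Cm/N$. By clipping, (4.1) and $R=O(\sqrt{\log n})$, all iterates satisfy the bound with
$$v=Cn^{2\eta}\prod_{t\le R}(C2^{wt})^q\le n^{1/2-2d-\eta+o(1)}.\tag{A.2}$$

Now consider a whole round. Let $\Phi_m$ be the restriction of $\Pi_m\Phi$ to $\mathcal V_m$. It is self-adjoint with spectrum in $[1-\rho,1+\rho]$, and
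$$\hat f^+-\Pi_mf=(I-\tau_h\Phi_m)(\hat f-\Pi_mf)+\tau_h\Pi_m\Phi(f-\Pi_mf)+\zeta .$$
If $\mathrm{Ch}_q$ is the Chebyshev polynomial of degree $q$, then $\prod_h(1-\tau_h\lambda)=\mathrm{Ch}_q((1-\lambda)/\rho)/\mathrm{Ch}_q(1/\rho)$. So the operator $H=\prod_h(I-\tau_h\Phi_m)$ satisfies
$$\|H\|\le1/\cosh(q\alpha)\le2^{-wd}/2 .$$
Take the new $\nu$ to be $H\nu$ plus the $q$ terms that come from the $\zeta$'s. The operators acting on those terms are bounded and deterministic. By (A.1), the accuracies after successive rounds satisfy
$$\delta_t\le\tfrac12\,2^{-wd}\delta_{t-1}+Cm_t^{-d},\qquad \omega_t^{1/2}\le\omega_{t-1}^{1/2}+C(v/N)^{1/2}.$$
Lemma A.2 gives $\delta_0\le Cm_0^{-d}\log n$ and $\omega_0\le C/N$. Induction and (A.2) finish the proof. ∎

### A.2 Lemmas for the Lower Bound

We use the notation of Section 3.2 and assume $d<1/4$ and $\rho\le0.99$. For $J\subset\{1,\dots,T+1\}$, let $W_J$ be the density of $Z_J$ with respect to the standard normal law. Let $e(J)$ count the indices $t$ with $t,t+1\in J$.

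**Lemma A.4.** *Uniformly in $t\le T$, $|\beta_t|\asymp c_0e^{-at}$, and $|\beta_{T+1}|\asymp c_0c_Te^{-aT}$. Moreover, $\int W_J^2\,d\gamma=1/\det\Sigma_J\le2^{e(J)}$.*

**Proof.** Define the pivots $\pi_{T+1}=1$ and $\pi_t=1-c_t^2/\pi_{t+1}$. Gaussian elimination gives
$$|\beta_t|=\frac{c_0c_1\cdots c_{t-1}}{\pi_1\cdots\pi_t}.$$
The increasing map $u\mapsto1-r^2/(4u)$ has the fixed point $\pi_*=(1+\sqrt{1-r^2})/2$, and $r/(2\pi_*)=e^{-a}$. Its derivative on $[\pi_*,1]$ is at most $e^{-2a}$. Hence $0\le\pi_t-\pi_*\le e^{-2a(T-t)}$ for $t\le T$, so $\pi_1\cdots\pi_t\asymp\pi_*^t$. This gives the bounds on $\beta$.

A Gaussian integral gives $\int W_J^2d\gamma=\{\det\Sigma_J\det(2I-\Sigma_J)\}^{-1/2}$. The two determinants are equal, by conjugation with alternating signs. Every link is at most $1/2$, so every pivot of $\Sigma_J$ is at least $1/2$. At most $e(J)$ pivots differ from one. ∎

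Let $\mathcal C$ be the set of pairs $x,x'\in[0,1]^3$ that are within $4/M_1$ of each other in at least two coordinates.

**Lemma A.5.** *We have*
$$\operatorname{Var}D\le\Delta:=\iint_{\mathcal C}E\big[W(z(x))W(z(x'))\big]dx\,dx'\le CM_1^{-2}.$$

**Proof.** Let $J=\{t:|x_{o(t)}-x'_{o(t)}|<2/M_t\}$. The coordinates of $z(x)$ and $z(x')$ outside $J$ are independent of each other and of the rest, so they can be integrated out. By Cauchy–Schwarz and Lemma A.4, the expectation is at most $2^{e(J)}$. It equals one when $e(J)=0$, and in particular off $\mathcal C$. As $ED=1$, this proves the first inequality.

If $t$ is the largest index with $t,t+1\in J$, then $e(J)\le t$. The pairs $(x,x')$ with $t,t+1\in J$ have volume at most $16/(M_tM_{t+1})$. Thus
$$\Delta\le CM_1^{-2}\Big(1+\sum_{t\ge1}2^te^{-2at/d}\Big).$$
The series converges because $2a/d>8\operatorname{arccosh}(1/0.99)>\log2$. ∎

**Lemma A.6.** *There is an event $\mathcal G$ for the fields, with probability tending to one, on which model (3.1) has the following properties.*

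*(i) $D^n=1+o(1)$.*

*(ii) The intercept and the Hölder norms of the components are $o(1)$. Each component has norm at least $|\beta_{T+1}|/2$, except the idle one when $T=1$.*

*(iii) All marginal densities are uniformly $1+o(1)$. The inequalities of Assumption 3 hold for every $A$, even after adding any number of independent uniform covariates.*

*(iv) The net effect of $X_3$ is at most $n^{-1/2}$.*

**Proof.** Part (i) follows from Lemma A.5 and $n/M_1\to0$.

*Part (ii).* With probability tending to one, all relevant $|\xi_{tb}|$ are at most $C\sqrt{\log n}$, and we work on this event. Then $G_t$ is bounded by $C\sqrt{\log n}$ and has Lipschitz constant $CM_t\sqrt{\log n}$. Its Hölder norm is therefore at most $CM_t^d\sqrt{\log n}$. By Lemma A.4, $|\beta_t|M_t^d\le C/\log^2n$. Summing over $O(\sqrt{\log n})$ indices gives $o(1)$.

Before centering, component $j$ is a Gaussian field with constant variance $v_j=\sum_{o(t)=j}\beta_t^2$ and dependence range $2/M_1$. By Chebyshev's inequality, its integral is $o_P(v_j^{1/2})$ and its squared norm is $(1+o_P(1))v_j$. Lemma A.4 gives $v_j\ge\beta_{T+1}^2$ for each component that is not idle.

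*Part (iii).* Let $W^0$ be $W$ with $c_T$ replaced by zero. This changes $\Sigma$ by a matrix of rank two and norm $c_T$. Since $|z(x)|^2\le CT\log n$,
$$|\log W(z(x))-\log W^0(z(x))|\le Cc_T(1+|z(x)|^2)=o(1)$$
uniformly. So it suffices to prove (iii) for the weight $W^0(z(x))$, with $r+o(1)$ in place of $\rho$. If $T=1$, then $W^0=1$ and we are done.

Otherwise write $W^0(z(x))=W^0(U(x_1),V(x_2))$, where $U$ and $V$ collect the odd and even fields up to $T$. The kernel $W^0(u,v)$ is the density ratio of two standard normal vectors whose cross-covariance has norm at most $r$. The maximal correlation of two jointly normal vectors equals their largest canonical correlation (Janson, 1997, Chapter 10). Hence $W^0-1$ has norm at most $r$ as an operator between the two spaces $L^2(\gamma)$. We transfer this bound to the realized fields in three steps.

*Truncation.* Fix $\eta_0>0$ with $(2+\eta_0)r/(1+r)<1-\eta_0$, and put $R_0^2=(2+\eta_0)\log n$. For $|u|,|v|\le R_0$,
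$$W^0(u,v)\le2^{T/2}\exp\{rR_0^2/(1+r)\}\le n^{1-\eta_0}.\tag{A.3}$$
Because $T=O(\sqrt{\log n})$, the chi-square tail bound gives
$$\Pr\{|U(x)|^2>(2+\eta_0/2)\log n\}\le n^{-1-\eta_0/4+o(1)}.$$
A grid of mesh $1/(M_T\log n)$ has $n^{1+o(1)}$ points, and $U$ varies by $o(1)$ between neighboring points. The same holds for $V$. So $\sup|U|$ and $\sup|V|$ are at most $R_0$ with probability tending to one. Let $\tilde W$ and $\kappa$ be $W^0$ and $W^0-1$, each multiplied by $\mathbf 1(|u|\le R_0)\mathbf 1(|v|\le R_0)$.

*Marginals.* Fix $|u|\le R_0$. The mean of $\int\tilde W(u,V(x))dx$ is the probability that a certain normal vector lies in the ball of radius $R_0$. That vector has mean of length at most $rR_0$ and covariance of trace at most $T$. The probability is therefore $1-o(1)$, uniformly in $u$.

Split $[0,1]$ into $n$ equal intervals. By (A.3), the integral over each lies in $[0,n^{-\eta_0}]$. The even-numbered integrals are independent, as are the odd-numbered ones. By Bernstein's inequality, a deviation above $1/\log n$ from the mean has probability at most $4\exp(-cn^{\eta_0}/\log^2n)$. On the two balls, $\log W^0$ is $CR_0$-Lipschitz, and a net of mesh $1/\log n$ has $n^{o(1)}$ points. Hence
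$$\sup_{|u|\le R_0}\Big|\int\tilde W(u,V(x))\,dx-1\Big|=o_P(1),\tag{A.4}$$
and likewise with the two arguments exchanged.

*The cross term.* Let $\mu_U,\mu_V$ be the images of Lebesgue measure under $U,V$. Write $\|\kappa\|_{\mu,\mu'}$ for the operator norm of $\kappa$ between $L^2(\mu)$ and $L^2(\mu')$. Truncation does not increase the norm, so $\|\kappa\|_{\gamma,\gamma}\le r$.

Put $F(x)=\kappa(\cdot,V(x))\in L^2(\gamma)$. The operator $\int F\otimes F\,dx$ has norm $\|\kappa\|^2_{\gamma,\mu_V}$, and its mean has norm $\|\kappa\|_{\gamma,\gamma}^2$. By (A.3), $\|F\|^2\le n^{1-\eta_0}+1$, and by Lemma A.4, $E\|F\|^2\le2^T$. The finite dependence range gives
$$E\Big\|\int\{F\otimes F-E(F\otimes F)\}\,dx\Big\|_F^2\le\frac4{M_1}E\|F\|^4\le Cn^{-\eta_0}2^T\to0 .$$
Thus $\|\kappa\|_{\gamma,\mu_V}\le r+o_P(1)$.

Now condition on $V$, on the event that the supremum in (A.4) is at most one. Repeat the argument with $F(x)=\kappa(U(x),\cdot)\in L^2(\mu_V)$. Here $\|F\|^2\le2n^{1-\eta_0}+1$, and its unconditional mean is again at most $2^T$. We obtain $\|\kappa\|_{\mu_U,\mu_V}\le r+o_P(1)$.

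Finally, expand $\int g^2(W^0-1)\,dx$ for an additive $g$. The term $2g_1g_2$ contributes at most $2(r+o(1))\|g_1\|\|g_2\|\le(r+o(1))\|g\|^2$ in absolute value. Treat the intercept and the other components as a single function. Then each remaining term involves only a marginal of $W^0$, and is $o(1)\|g\|^2$ by (A.4). This proves (iii).

*Part (iv).* Let $I(x_3)=\iint\beta'z(x)\,W(z(x))\,dx_1dx_2$. Since $Z_0$ and $Z_{T+1}$ are independent, the integrand has mean zero given $G_{T+1}$. Its values at two points are conditionally independent unless their first or second coordinates are within $2/M_1$. The measure $W^2d\gamma$ has mass at most $2^T$ and is proportional to a centered normal law with bounded covariance. Hence
$$E\,I(x_3)^2\le\frac8{M_1}\int(\beta'z)^2W^2d\gamma\le\frac{Cc_0^22^T}{M_1}=o(1/n).$$
By (i) and (iii), $E(Y|X_3)=(1+o(1))I(X_3)$. Markov's inequality proves (iv). ∎

**Lemma A.7.** *Let $\bar P$ be the law of $n$ observations from (3.1), with the fields drawn conditionally on $\mathcal G$. There is a law $Q^0$ under which the observations of $X_3$ are i.i.d. uniform and independent of all other data, such that $\mathrm{TV}(\bar P,Q^0)\to0$.*

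**Proof.** Call two observations *$j$-close* if their $j$th covariates differ by less than $2/M_1$. A *$j$-cluster* is a connected component of this relation. Form the bipartite graph that joins each observation to its three clusters. Let $\mathcal F$ be the set of designs $\mathbf x=(x_{ji})$ for which this graph is a forest.

*Step 1: $\bar P(\mathcal F)\to1$.* Choose a spanning tree of close pairs within each cluster. If $\mathbf x\notin\mathcal F$, the union of these trees, as a multigraph, contains a cycle. The cycle must use at least two coordinates. So there are distinct observations $i_1,\dots,i_m$, with $m\ge2$, and coordinates $j_1,\dots,j_m$, not all equal, such that $i_h$ and $i_{h+1}$ are $j_h$-close. Indices are taken modulo $m$.

Fix fields in $\mathcal G$, and divide $[0,1]$ into $\lfloor M_1/2\rfloor$ equal bins. Let $P^{jj'}$ be the matrix of joint bin probabilities of $(X_j,X_{j'})$. Its row and column sums are at most $8/M_1$, and hence so is its norm. Let $\mathsf B$ be the tridiagonal matrix of ones, whose norm is at most three. Put $\chi=\max_{j\ne j'}\|P^{jj'}\|_F^2$.

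Close points lie in equal or adjacent bins, and the coordinate changes at least twice around the cycle. A given cycle therefore has probability at most
$$\operatorname{tr}\prod_{h=1}^m\big(P^{j_{h-1}j_h}\mathsf B\big)\le3^m(8/M_1)^{m-2}\chi .$$
There are at most $(3n)^m$ cycles of length $m$, so the total is $O(n^2\chi)$. Now $\|P^{jj'}\|_F^2$ is the probability that two independent observations share both bins. Hence $E(\chi|\mathcal G)\le C\Delta$, and Lemma A.5 gives $\bar P(\mathcal F^c)\le Cn^2/M_1^2\to0$.

*Step 2: on a forest the mixture is normal.* Write $z_i=z(x_{1i},x_{2i},x_{3i})$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. By Lemma A.6(i), the density of $\bar P$ is at most $1+o(1)$ times
$$\mathsf q(\mathbf x,\mathbf y)=E\prod_{i=1}^nW(z_i)\varphi_\sigma(y_i-\beta'z_i),$$
where the expectation is over the unconditioned fields.

Fix $\mathbf x\in\mathcal F$. Let $z_i^{(j)}$ be the block of $z_i$ that belongs to covariate $j$. The vectors $(z_i^{(j)})_{i\in v}$, one for each $j$ and each $j$-cluster $v$, are independent under the prior. Each block is standard normal under the prior. It is also standard normal under the law of the chain, since it contains no consecutive indices.

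Root each tree at an observation, and sample as follows.

- At the root, draw $(y_i,z_i)$ from the law of the chain.
- At a cluster, draw its vector from the prior, given the block of its parent observation.
- At any other observation, draw $(y_i,z_i)$ from the law of the chain, given the block supplied by its parent cluster.

The chain has density $W(z)\varphi_\sigma(y-\beta'z)$ times the standard normal densities of the three blocks. Conditioning on one block removes that block's factor. Each remaining factor combines with the conditional law at a child cluster to give that cluster's prior. The resulting probability law is thus the prior multiplied by $\prod_iW(z_i)\varphi_\sigma(y_i-\beta'z_i)\,d\mathbf y$.

All steps are linear and Gaussian, so $\mathsf q(\mathbf x,\cdot)$ is a $N(0,\Gamma)$ density with $\Gamma_{ii}=1$. Since $y_i$ equals $\beta'z_i$ plus independent noise, $\Gamma\ge\sigma^2I\ge I/2$.

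Under $Q$, let $\mathbf x$ be uniform, and let $\mathbf y$ be $N(0,\Gamma)$ on $\mathcal F$ and $N(0,I)$ off $\mathcal F$. Then $\bar P(\cdot\cap\mathcal F)\le(1+o(1))Q$. By Step 1, $\mathrm{TV}(\bar P,Q)\to0$ and $Q(\mathcal F)\to1$.

*Step 3: cutting the last link.* Define $\mathsf q^0$ and $\Gamma^0$ in the same way from the chain with $c_T=0$. The function $\mathsf q^0$ does not involve the third covariate. Under $Q^0$, let $\mathbf x$ be uniform. Let $\mathbf y$ have density $\mathsf q^0(\mathbf x,\cdot)$ whenever that is a probability density, and law $N(0,I)$ otherwise. Then $Q^0$ has the required independence, and on $\mathcal F$ its conditional law is $N(0,\Gamma^0)$.

Observations in different trees are uncorrelated. Otherwise, let $i=i_0,i_1,\dots,i_m=i'$ be the observations on the path from $i$ to $i'$, where $i_{h-1}$ and $i_h$ share a $j_h$-cluster. Root the tree at $i$ and take conditional expectations along the path. Every block has identity covariance, so
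$$\Gamma_{ii'}=c_0^2\sum_{t_1,\dots,t_m}\ \prod_{h<m}\Sigma_{t_ht_{h+1}}\prod_{h\le m}\operatorname{Cov}\big\{G_{t_h}(x_{j_hi_{h-1}}),G_{t_h}(x_{j_hi_h})\big\}.$$
The covariances on the right are under the prior. The sum runs over walks with $t_1=t_m=1$, $|t_{h+1}-t_h|=1$ and $o(t_h)=j_h$. In $\Gamma-\Gamma^0$, only the walks that visit $T+1$ remain.

There are at most $2^{m-1}$ walks of length $m$ that start at 1, and each link is at most $1/2$. By Cauchy–Schwarz,
$$(\Gamma-\Gamma^0)_{ii'}^2\le c_0^4\sum_{\text{walks through }T+1}2^{-(m-1)}\prod_{h\le m}\mathbf 1\Big(|x_{j_hi_{h-1}}-x_{j_hi_h}|<\frac2{M_{t_h}}\Big).$$
For a given walk and uniform $\mathbf x$, the expected number of sequences of distinct observations that satisfy all these constraints is at most $n\prod_h(4n/M_{t_h})$. Such a walk visits $T+1$ at least once and each of $1,\dots,T$ at least twice. Each further visit contributes a factor of at most $4n/M_1\le1/2$. Summing over walks and over $m$,
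$$E\big[\mathbf 1_{\mathcal F}\|\Gamma-\Gamma^0\|_F^2\big]\le2c_0^4\,n\,\frac{4n}{M_{T+1}}\prod_{t\le T}\Big(\frac{4n}{M_t}\Big)^2.\tag{A.5}$$
For $k=2$, the right side is at most $Cn^4M_1^{-4d-3}/\log^8n$. For $k\ge3$, it is at most $Cn^{1-4d}e^{-aT(T-1)/d}/\log^8n$. By the choice of $M_1$ and $T$, both are $O(\log^{-8}n)$.

The symmetrized Kullback–Leibler divergence between $N(0,\Gamma)$ and $N(0,\Gamma^0)$ is
$$\tfrac12\operatorname{tr}\{\Gamma^{-1}(\Gamma-\Gamma^0)(\Gamma^0)^{-1}(\Gamma-\Gamma^0)\}\le2\|\Gamma-\Gamma^0\|_F^2 .$$
Pinsker's inequality, (A.5) and $Q(\mathcal F)\to1$ give $\mathrm{TV}(Q,Q^0)\to0$. ∎

## Appendix B. Proofs of the Main Results

**Proof of Theorem 3.1.** Choose $r<\rho$ so that $\sqrt{a/\alpha}<1+\epsilon$. By Lemma A.4,
$$|\beta_{T+1}|\asymp n^{-4d/(4d+3)}(\log n)^{-4}\quad\text{if }k=2,$$
$$|\beta_{T+1}|=n^{-d}\exp\Big\{-\sqrt{a/\alpha}\,\Lambda_n-O(\log\log n)\Big\}\quad\text{if }k\ge3.$$
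In both cases $|\beta_{T+1}|/2\ge\theta_n$.

Draw the fields conditionally on $\mathcal G$, and place the third covariate of (3.1) in position $l$. If $k=2$, place the first covariate in position 1 and discard the second. If $k\ge3$, place the first two covariates in positions 1 and 2. Fill all other positions with independent uniform variables, and add $\sum_{j=3}^{k-1}(X_j-1/2)$ to $Y$.

Lemma A.6 gives membership in $\mathcal P_n(\theta_n)$ and part (i). Applied to $Q^0$, the same operations give a law $P_*$ that does not depend on $l$. They cannot increase total variation, so Lemma A.7 gives part (ii). ∎

**Proof of Proposition 4.1.** Let $g_l=E\hat g_l$ and $g_{l|j}=E\hat g_{l|j}$, and let $u$ be a centered step function on the bins.

*Stochastic error.* The variable $\langle u,\hat g_{l|j}\rangle$ is a two-sample U-statistic with kernel
$$h=u(X_l)K_m(X_j,X_j')(Y-Y').$$
We have $EK_m(x,X_j)\le2$, $EK_m(x,X_j)^2\le2m$ and $E(Y^2|X)\le C$. Hence $Eh^2\le Cm\|u\|^2$. The conditional mean of $h$ given $(X,Y)$ is at most $C|u(X_l)|(1+|Y|)$ in absolute value. By Cauchy–Schwarz, the square of its conditional mean given $(X',Y')$ is at most
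$$C(1+|Y'|)^2E\{u(X_l)^2K_m(X_j,X_j')\mid X'\}.$$
Both conditional means thus have second moment at most $C\|u\|^2$.

By the Hoeffding decomposition, $\hat g_{l|j}$ has accuracy $(0,C/N+Cm/N^2)$ for $g_{l|j}$. In the same way, $\hat g_l$ has accuracy $(0,C/N)$ for $g_l$. By Lemma A.1, the two statistics are within $Ce_2$ of $\|g_{l|j}\|$ and within $Ce_1$ of $\|g_l\|$. For the respective resolutions, $m^{-d}\le e_2$ and $m^{-d}\le e_1$. Also $e_1\le e_2$, so all these errors are $o(\theta)$ in the stages where they are used.

*Stage 1.* If $S=\emptyset$, every $g_l$ is zero. Otherwise put $\bar f=f-EY$ and work in $\mathcal H_{S\cup\{l\}}$. Then $g_l$ is component $l$ of $\Pi_m\Phi\bar f$, so
$$\big|\|g_l\|-\|f_l\|\big|\le\rho\|\bar f\|+Cm^{-d}.$$
Since $\langle1,\Phi\bar f\rangle=0$, the intercept of $\bar f$ is at most $\rho\|\bar f\|$ in absolute value. With $|S|\le2$ and $\rho\le1/4$, some signal therefore has $\|f_j\|\ge0.68\|\bar f\|$. Its statistic is at least $0.43\|\bar f\|-o(\theta)>\varsigma$. Every nonsignal has statistic at most $0.25\|\bar f\|+o(\theta)$. As $\|\bar f\|\ge\theta$, stage 1 selects a signal.

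*Stage 2.* Fix $j\in S$ and define
$$\mathcal B(g,h)=\tfrac12E\big[K_m(X_j,X_j')\{g(X)-g(X')\}\{h(X)-h(X')\}\big].$$
By symmetry, $\langle u,g_{l|j}\rangle=\mathcal B(u,f)$, where $u$ is regarded as a function of $x_l$. If $P_b$ is the probability that $X_j$ falls in bin $b$, then
$$\mathcal B(g,g)=\sum_bmP_b^2\operatorname{Var}\{g(X)\mid X_j\in b\},\qquad mP_b\in[1-\rho,1+\rho].$$
Moreover, $\sum_bP_b\operatorname{Var}\{g(X)|X_j\in b\}$ is the minimum of $E\{g(X)-h(X_j)\}^2$ over step functions $h$. Suppose $g$ is a sum of at most two centered components, neither in $x_j$. Assumption 3 then gives
$$(1-\rho)^2\|g\|^2\le\mathcal B(g,g)\le(1+\rho)^2\|g\|^2 .$$
It follows that $|\mathcal B(g,h)|\le2\rho\|g\|\|h\|$ for centered components in two different covariates other than $x_j$. Also $\mathcal B(f_j,f_j)\le Cm^{-2d}$, so $|\mathcal B(u,f_j)|\le Cm^{-d}\|u\|$.

If $S=\{j\}$, every $\|g_{l|j}\|$ is $o(\theta)$, and nothing is added. If $S=\{j,j'\}$, taking $u=\Pi_mf_{j'}$ gives $\|g_{j'|j}\|\ge\frac9{16}\|f_{j'}\|-o(\theta)$. For $l\notin S$ we have $\|g_{l|j}\|\le\frac12\|f_{j'}\|+o(\theta)$. So stage 2 adds $j'$. This proves (i).

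For (ii), independence gives $\langle u,g_l\rangle=\operatorname{Cov}\{u(X_l),f_l(X_l)\}$. Thus $g_l=0$ for $l\notin S$, and $\|g_l\|\ge(1-\rho)\|f_l\|-Cm^{-d}$ for $l\in S$. ∎

**Proof of Proposition 4.2.** Suppose that $|\mathcal X(\hat f_l^A)-\|f_l\||=o(\theta)$ simultaneously for all $A\supset S$ with $|A|\le2k$ and all $l\in A$. Then $S$ is acceptable. Taking $A_1=S$ shows that every acceptable set contains $S$. Hence $\hat S=S$.

For $d\ge1/4$, the chosen $m$ satisfies $m\le N/\log^2n$ and $m^{1/4}N^{-1/2}\le m^{-d}$. Lemmas A.1 and A.2 bound the error by $Cm^{-d}$. So $\theta=m^{-d}\log n$ suffices, which proves (i).

For $d<1/4$, Lemmas A.1 and A.3 bound the error by $Cm_R^{-d}\log n+n^{-d-\eta/2+o(1)}$. By (4.1),
$$m_R^{-d}\log n=n^{-d}\exp\Big\{-(1+o(1))\,d\sqrt{q^{-1}w(\log2)(1-4d-6\eta)\log n}\Big\}.$$
As $q\to\infty$, $q^{-1}w\log2\to\alpha/d$. With $q$ large and $\eta$ small, the error is therefore $o(\theta)$, which proves (ii). ∎

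**Proof of Theorem 2.1.** The upper bounds follow from Propositions 4.1 and 4.2, with $\epsilon$ arbitrary.

For the lower bounds in (ii) and (iii), the events $\{\hat S=\{1,\dots,k-1,l\}\}$ with $l=k$ and $l=k+1$ are disjoint. One of them has $P_*$-probability at most $1/2$. Theorem 3.1 then gives $\mathcal R_n(\theta_n)\ge1/2-o(1)$, so $\theta_n^*\ge\theta_n$.

The lower bound in (i) is the classical testing bound (see Ingster and Suslina, 2003), and we include the argument. Let the covariates be independent and uniform, and put $m=\lceil n^{2/(4d+1)}\rceil$. Fix a smooth $\psi_0\ne0$, supported in $(0,1)$, with integral zero. With independent random signs $s_b$, define
$$g(x)=\frac{m^{-d}}{\log n}\sum_{b=0}^{m-1}s_b\,\psi_0(mx-b).$$
Let $Y-\sum_{j<k}(X_j-1/2)$ take the values $\pm1$, with conditional mean $g(X_l)$ for some $l\ge k$. Assumptions 1–3 hold, and $\|g\|\asymp m^{-d}/\log n$.

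Let $g'$ be an independent copy of $g$. The chi-square divergence of the mixture from the law with $g=0$ is
$$E(1+\langle g,g'\rangle)^n-1\le\exp\{n^2\|g\|^4/(2m)\}-1\to0 .$$
The law with $g=0$ does not depend on $l$, so the same two-event argument applies. ∎
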